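# Sharp Convergence Rates of the Iri-Imai Algorithm for Harmonically Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case order of complexity of the Iri-Imai algorithm with exact line search. The problems considered are convex programs with $m$ constraints, a bounded feasible set with a Slater point, a known optimal value, and harmonic constant $\lambda$. For the standard exponent and a starting point whose normalized logarithmic barrier value is $\mathcal O(m)$, Zhang proved that $\mathcal O(m\lambda^4p)$ iterations give accuracy $2^{-p}$. We reduce this to $\mathcal O(\lambda(m+\lambda)p)$. For every $m\ge2$ and $\lambda\ge1$, examples in two variables show that the new bound is optimal up to an absolute constant, and that no larger or smaller admissible exponent improves its order.

We also study local convergence, which Zhang left open. At a nondegenerate vertex solution, convergence is quadratic in the R-sense once the optimality gap is small and its square is small compared with the slacks of the nonlinear active constraints. Closeness to the solution alone is not enough, even with a single quadratic constraint.

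**Key Words:** Convex programming, multiplicative barrier function, Iri-Imai algorithm, worst-case complexity, local convergence.

## 1 Introduction

The interior point methods that followed Karmarkar's algorithm (Ref. 1) extend to nonlinear convex programs when the variation of the Hessians can be controlled. The best known condition of this kind is self-concordance (Ref. 2). Another one, which involves only second derivatives, asks that the Hessians of each function at any two points agree up to a factor $\lambda$. Under conditions of this type, Mehrotra and Sun (Ref. 3) and Sun and Qi (Ref. 4) obtained path-following methods whose iteration bounds grow like $\sqrt m$ for fixed $\lambda$, where $m$ is the number of constraints.

For unconstrained problems, Karimireddy, Stich and Jaggi (Ref. 5) proved an $\mathcal O(\lambda^2\log(1/\epsilon))$ bound for the damped Newton method under a directional form of the condition. Newton's method with exact line search is studied in Ref. 6. With Lipschitz derivatives in place of a relative condition, the recent barrier method of Hamad and Hinder (Ref. 7) needs $\tilde{\mathcal O}(\epsilon^{-2/3})$ iterations.

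The algorithm of Iri and Imai (Ref. 8) follows no path. It applies Newton's method with line search to one multiplicative barrier function. For linear programming, it converges quadratically on nondegenerate problems (Ref. 8) and on degenerate ones (Tsuchiya, Ref. 9). It needs $\mathcal O(mL)$ iterations for input length $L$ (Iri, Ref. 10; Sturm and Zhang, Ref. 11). Primal-dual modifications for linear programming appear in Refs. 11 and 12.

The closest work to ours is that of Zhang (Ref. 13), who applied the algorithm to convex programs satisfying the Hessian condition above, which he called harmonic convexity. His main theorem states that every iteration lowers the logarithmic barrier function by $\Omega(\lambda^{-4})$. We know of no later improvement of this theorem and of no lower bound for the algorithm on this class. Zhang also asked whether the fast local convergence known for linear programs carries over.

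This paper proves three results about the unmodified algorithm, for problems with a bounded feasible set, a Slater point and a known optimal value.

1. With the standard exponent, each iteration lowers the logarithmic barrier function by $\Omega(1/(\lambda+\lambda^2/m))$ (Theorem 3.1). This gains a factor of order $\lambda^2$ over Ref. 13 in all cases, and of order $\lambda^3$ when $\lambda\le m$. The rank or strict convexity assumption of Ref. 13 is not needed.
2. For $m\ge2$, the resulting iteration bound is optimal jointly in $m$, $\lambda$ and the accuracy (Theorem 4.1 and Corollary 4.1).
3. At a nondegenerate vertex, convergence is R-quadratic from an explicitly described region (Theorem 5.1). It can be merely linear from points arbitrarily close to the vertex (Theorem 5.2).

The lower bound concerns this algorithm with exact line search. It does not apply to other methods, and the path-following bounds above have a better dependence on $m$.

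Several ideas are borrowed. Comparing the Newton direction with the direction to a solution is due to Iri and Zhang (Refs. 10 and 13). Powell (Ref. 14) showed that Karmarkar's method slows down along a discretized curved boundary, and our first example uses a similar effect. Our second example uses the classical zigzag of steepest descent (Ref. 15). Building slow examples by interpolating prescribed iterates follows Cartis, Gould and Toint (Ref. 16).

Section 2 describes the problem and the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats local convergence, and Section 6 concludes.

## 2 The Iri-Imai Algorithm and the Problem Class

We study

$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\ge0,\ \ i=1,\dots,m,\qquad x\in\mathcal R^n,$$

where $m\ge1$ and the functions $g_0,-g_1,\dots,-g_m$ are convex and twice continuously differentiable on $\mathcal R^n$. Write $F$ for the feasible set and $F^\circ:=\{x:g_i(x)>0,\ 1\le i\le m\}$.

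**Assumption 2.1** The set $F$ is bounded, $F^\circ$ is nonempty, and the optimal value is zero.

**Definition 2.1** (Ref. 13) A convex function $f$ is *harmonically convex* on a convex set $X$, with constant $\lambda\ge1$, if $\nabla^2f(x)\preceq\lambda\nabla^2f(y)$ for all $x,y\in X$.

The upper bound uses only the following consequence of harmonic convexity on $F$. It follows from Taylor's formula (cf. Ref. 5).

**Assumption 2.2** There is $\lambda\ge1$ such that, for each $f\in\{g_0,-g_1,\dots,-g_m\}$, each $x\in F^\circ$ and each $d$ with $x+d\in F$,

$$\frac1{2\lambda}d^T\nabla^2f(x)d\le f(x+d)-f(x)-\nabla f(x)^Td\le\frac\lambda2d^T\nabla^2f(x)d .$$

Both assumptions are in force throughout. Fix a real parameter $l>1$; the standard choice in Ref. 13 is $l=m+1$. Put

$$q:=m+l,\qquad \nu:=\frac q{l-1},\qquad G(x):=\frac{g_0(x)^q}{\prod_{i=1}^mg_i(x)},\qquad g:=\log G .$$

We call $G$ the multiplicative and $g$ the logarithmic barrier function. At optimal points we set $G=0$ and $g=-\infty$.

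For a nonoptimal $x\in F^\circ$ and a direction $d$, define

$$a_i(d):=\frac{\nabla g_i(x)^Td}{g_i(x)}\quad(0\le i\le m),$$

$$c_0(d):=\frac{d^T\nabla^2g_0(x)d}{g_0(x)},\qquad c_i(d):=-\frac{d^T\nabla^2g_i(x)d}{g_i(x)}\quad(1\le i\le m).$$

All the $c_i$ are nonnegative. Dropping the argument $d$, let

$$a:=(a_1,\dots,a_m),\qquad c:=qc_0+\sum_{i=1}^mc_i,\qquad \beta:=\nabla g(x)^Td=qa_0-\sum_{i=1}^ma_i .$$

The matrix $H:=\nabla^2G(x)/G(x)=\nabla^2g(x)+\nabla g(x)\nabla g(x)^T$ then satisfies

$$d^THd=c+\|a\|^2-qa_0^2+\beta^2. \tag{1}$$

**Lemma 2.1** The matrix $H$ is positive definite, and

$$d^THd\ge c+(\|a\|^2+\beta^2)/\nu. \tag{2}$$

The function $G$ is convex on $F^\circ$.

**Proof.** By the Cauchy-Schwarz inequality,

$$(qa_0)^2=\Big(\beta+\sum_{i=1}^ma_i\Big)^2\le(m+1)(\beta^2+\|a\|^2).$$

Since $1-(m+1)/q=1/\nu$, this and (1) give (2).

Suppose that $d\ne0$ and $d^THd=0$. Then $a_i=c_i=0$ for $1\le i\le m$. By Assumption 2.2, every constraint function is constant on the feasible part of the ray from $x$ along $d$. This is impossible, because the ray leaves $F$ at a point where some constraint function vanishes.

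Finally, since $q>2$, the function $G$ is twice continuously differentiable on $F^\circ$, with zero Hessian at optimal points. Hence it is convex. □

**The Iri-Imai Algorithm**

*The input is a nonoptimal point $x^0\in F^\circ$.*

**Step 0** Set $k:=0$.

**Step 1** Compute $\xi^k$ from $\nabla^2G(x^k)\xi^k=-\nabla G(x^k)$.

**Step 2** If the ray $\{x^k+t\xi^k:t\ge0\}$ contains an optimal point, take that point as $x^{k+1}$ and stop. Otherwise, let $x^{k+1}$ minimize $G$ over the part of the ray in $F^\circ$, increase $k$ by one, and return to Step 1.

**Remark 2.1** Step 2 is an exact line search in both cases. If $x^*$ is optimal, convexity and concavity give $G(x+\tau(x^*-x))\le(1-\tau)^lG(x)$ for $0\le\tau<1$. If the ray has no optimal point, then $G$ is strictly convex along it and tends to $+\infty$ at the boundary of $F$. Consequently, a nonoptimal point $y\in F^\circ$ on the ray is the next iterate if and only if $\nabla g(y)^T\xi^k=0$.

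The next lemma identifies Newton directions in the examples.

**Lemma 2.2** Suppose that $\nabla g(x)^Td<0$ and that $\nabla^2g(x)d$ is a multiple of $\nabla g(x)$. Then the Newton direction at $x$ is a positive multiple of $d$. For $n=2$, the second hypothesis holds if a ratio of the two partial derivatives of $g$ has zero derivative along $d$ at $x$.

**Proof.** We have $Hd=\gamma\nabla g(x)$ for some $\gamma$, and $d^THd>0$ forces $\gamma<0$. The last statement is the quotient rule. □

## 3 Analysis

Fix a nonoptimal $x\in F^\circ$. Let $\xi=-H^{-1}\nabla g(x)$ be the Newton direction, and put

$$h:=-\nabla g(x)^T\xi=\xi^TH\xi .$$

Ref. 13 shows that $h\ge1/(2\lambda+2)$. In fact, $h$ stays above an absolute constant as long as $\lambda\le l$.

**Lemma 3.1** We have $h\ge 2l/(\lambda+4l)$.

**Proof.** Take $d=x^*-x$ with $x^*$ optimal. Put $w_0:=-a_0-1$ and $w_i:=a_i+1$ for $1\le i\le m$. Since $g_0(x^*)=0$ and $g_i(x^*)\ge0$, the left inequality in Assumption 2.2 gives $w_i\ge c_i/(2\lambda)\ge0$ for $0\le i\le m$. With $W:=qw_0+\sum_{i=1}^mw_i$, we obtain

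$$c\le2\lambda W,\qquad \beta=-(W+l),$$

$$\|a\|^2-qa_0^2=\sum_{i=1}^mw_i^2-qw_0^2-2W-l\le W^2 .$$

By (1), $d^THd\le2\lambda W+2(W+l)^2$. The Cauchy-Schwarz inequality gives $\beta^2\le h\,d^THd$. Therefore

$$\frac1h\le2+\frac{2\lambda W}{(W+l)^2}\le2+\frac\lambda{2l}.\qquad\square$$

Next we estimate the decrease along $\xi$. We bound the values of the $g_i$ directly, which avoids estimating $\nabla^2g$ at an intermediate point.

**Lemma 3.2** Let $\bar t:=1/(4(\lambda+\nu))$. For $0\le t\le\bar t$, we have $x+t\xi\in F^\circ$ and

$$g(x+t\xi)\le g(x)-th/2 .$$

**Proof.** Evaluate $a_i$, $c_i$ and $\beta$ at $d=\xi$, so that $\beta=-h$. Inequality (2) becomes $c+(\|a\|^2+h^2)/\nu\le h$. Hence

$$h\le\nu,\qquad c\le h\le\sqrt{\nu h},\qquad\|a\|\le\sqrt{\nu h}.$$

Let $b_i:=ta_i-\lambda t^2c_i/2$ for $1\le i\le m$. Since $\lambda t\le1/4$ and $\nu t\le1/4$,

$$\|b\|\le t\|a\|+\frac{\lambda t^2c}2\le\frac98\,t\sqrt{\nu h}\le\frac9{32}.$$

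As long as $x+t\xi\in F$, Assumption 2.2 gives

$$\frac{g_i(x+t\xi)}{g_i(x)}\ge1+b_i>\frac12\quad(1\le i\le m),\qquad\frac{g_0(x+t\xi)}{g_0(x)}\le1+ta_0+\frac{\lambda t^2c_0}2 .$$

So the ray does not reach the boundary of $F$ for $t\le\bar t$.

Now apply $\log(1+s)\le s$ to the objective. To the constraints apply $-\log(1+s)\le-s+s^2$, which holds for $s\ge-1/2$. This yields

$$g(x+t\xi)-g(x)\le-th+\frac{\lambda t^2c}2+\|b\|^2\le-th+2(\lambda+\nu)t^2h\le-\frac{th}2.\qquad\square$$

Choose $N>0$ with $g_i\le N$ on $F$ for $1\le i\le m$. As in Ref. 13, the starting point enters the bound through the normalized barrier value

$$\Gamma:=g(x^0)+m\log N .$$

**Theorem 3.1** Let Assumptions 2.1 and 2.2 hold and let $l>1$. Every iteration of the Iri-Imai algorithm satisfies

$$G(x^{k+1})\le e^{-\delta}G(x^k),\qquad \delta:=\frac l{4(\lambda+\nu)(\lambda+4l)}. \tag{3}$$

Moreover, $g_0(x^k)<2^{-p}$ whenever $k>(qp\log2+\Gamma)/\delta$.

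If $l\ge m+1$, then $1/\delta\le64\lambda+16\lambda^2/l$. In particular, for $l=m+1$ and $p\ge1$, accuracy $2^{-p}$ is reached within

$$\mathcal O\Big(\big(\lambda+\lambda^2/m\big)\big(mp+\max\{\Gamma,0\}\big)\Big)$$

iterations, where the implied constant is absolute.

**Proof.** The line search does at least as well as the step $\bar t$. By Lemmas 3.1 and 3.2, that step lowers $g$ by at least $\bar th/2\ge\delta$. This proves (3). The second claim follows from

$$q\log g_0(x^k)\le g(x^k)+m\log N\le\Gamma-k\delta .$$

If $l\ge m+1$, then $\nu\le3$, so $\lambda+\nu\le4\lambda$. This gives the remaining claims. □

**Remark 3.1** The bound in Theorem 3.3 of Ref. 13 has the factor $(\lambda+1)^4$ in place of $\lambda+\lambda^2/m$. Theorem 3.1 also holds for the fixed step $\bar t$, and for any line search that is at least as good.

On a fixed problem with a unique solution, the influence of $\lambda$ eventually disappears.

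**Corollary 3.1** Suppose that $g_0,-g_1,\dots,-g_m$ are harmonically convex on $F$, that $(P)$ has a unique solution $x^*$, and that the algorithm does not stop. Then

$$\limsup_{k\to\infty}\frac{G(x^{k+1})}{G(x^k)}\le e^{-\delta_1},$$

where $\delta_1$ is the value of $\delta$ at $\lambda=1$.

**Proof.** Let $\lambda'>1$. The Hessians of a harmonically convex function share one kernel. By continuity, there is a closed ball $B$ about $x^*$ such that all the functions have harmonic constant $\lambda'$ on $B\cap F$.

Since $g_0^q\le N^mG$ and $G(x^k)\to0$, the set $\{G\le G(x^k)\}$ lies in the interior of $B$ for large $k$. For such $k$, the proof of Lemma 3.1 applies with $\lambda'$. So does that of Lemma 3.2, because its estimate would give $G\le G(x^k)$ at the first point where the step met the boundary of $B$. Now let $\lambda'\downarrow1$. □

## 4 Worst-Case Examples

We now show that both terms of $m\lambda+\lambda^2$ are necessary. In view of Corollary 3.1, the examples are built for a prescribed number $K$ of iterations. The tool is a function that agrees with $u^2$ to first order at given points, but has a different curvature there.

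**Lemma 4.1** Let $\lambda\ge1$, and let $\theta=1$ or $1/\lambda<\theta<\lambda$. Let $Z\subset\mathcal R$ be a finite set containing $0$. There is a function $\varphi\in C^\infty(\mathcal R)$ such that $0<\sup\varphi''\le\lambda\inf\varphi''$ and

$$\varphi(z)=z^2,\qquad\varphi'(z)=2z,\qquad\varphi''(z)=2\theta\qquad(z\in Z).$$

**Proof.** For $\theta=1$, take $\varphi(u)=u^2$. Otherwise, choose a smooth function $\chi:[0,1]\to[0,1]$ that is symmetric about $1/2$ and vanishes near both endpoints. Let $I$ be its integral, and put $\omega:=\theta+(1-\theta)\chi/I$.

The values of $\omega$ lie between $\theta$ and $\theta+(1-\theta)/I$. If $I$ is close enough to $1$, they are positive and $\max\omega\le\lambda\min\omega$. Also, $\omega-1$ has mean zero and is symmetric, so it is orthogonal to all affine functions on $[0,1]$.

Between consecutive points $z<z'$ of $Z$, set $\varphi''(u):=2\omega((u-z)/(z'-z))$. Elsewhere set $\varphi'':=2\theta$, and let $\varphi(0)=\varphi'(0)=0$. By the orthogonality, if $\varphi(u)-u^2$ and its derivative vanish at one end of $[z,z']$, they also vanish at the other. Hence they vanish on $Z$. □

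Such a function $\varphi$ is strongly convex and has minimum value $\varphi(0)=0$. In the rest of this section, $m\ge2$, so $q>3$. We write $x=(u,v)\in\mathcal R^2$.

In the first example, the iterates stay very close to a curved boundary.

**Lemma 4.2** Let $m\ge2$, $l>1$, $\lambda\ge1$ and $K\ge1$. There is a function $\varphi$ as in Lemma 4.1 such that the problem

$$g_0=v,\qquad g_1=v-\varphi(u),\qquad g_i=1-v\quad(2\le i\le m) \tag{4}$$

has a starting point with $g(x^0)\le\log(q^2\lambda)$ and

$$g_0(x^k)>2^{-2-32k/(q\lambda)}\qquad(0\le k\le K).$$

**Proof.** Put $\theta:=2/(\lambda+1)$ and

$$U(v):=q\log v-(m-1)\log(1-v),\qquad V:=1/U'.$$

For $0<v\le1/2$, we have $U'\ge q/v$ and $0\le-U''\le q/v^2$. Hence

$$0<V(v)\le v/q,\qquad0\le V'(v)\le1/q. \tag{5}$$

We first construct the iterates, and then choose $\varphi$.

*A map on a boundary layer.* Write $s:=v-u^2$ and $w:=s/V(v)$. Let

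$$R:=\{(u,v):u>0,\ 0<v\le1/2,\ 0<w\le2\theta/q\}.$$

On $R$ we have $w<2/3$. For a point of $R$, define $\alpha$ by

$$\alpha+wV'(1-\alpha)=\frac{\theta(1-w)V}{2u^2}. \tag{6}$$

By (5), $u^2=v-wV\ge(q-w)V\ge q(1-w)V$. So the right side of (6) lies in $(0,\theta/(2q)]$. The left side equals $1-(1-\alpha)(1-wV')$, and therefore $\alpha<1$. Then (6) gives

$$\alpha\le\theta/(2q)<1/6. \tag{7}$$

Move from $(u,v)$ along $d:=(-u,\,-2u^2(1-\alpha))$. After a step $t$,

$$u(t)=u(1-t),\qquad v(t)=v-2u^2(1-\alpha)t,$$

$$s(t):=v(t)-u(t)^2=s+u^2t(2\alpha-t).$$

The function $\psi(t):=U(v(t))-\log s(t)$ has derivative

$$\psi'(t)=\frac{2u^2}{s(t)}\big(t-\alpha-(1-\alpha)w(t)\big),\qquad w(t):=\frac{s(t)}{V(v(t))}. \tag{8}$$

Since $V'\le1$, (6) gives $\alpha+(1-\alpha)w>0$. Thus $\psi'(0)<0$.

We have $s<V$ and $u^2>2V$, so (7) gives $s(1)<0$. Hence $s(t)$ has a first positive zero $t_1<1$. At that zero $v(t_1)=u(t_1)^2>0$, so $\psi(t)\to+\infty$ as $t\uparrow t_1$.

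Let $t$ be the first stationary point of $\psi$ in $(0,t_1)$. Denote the corresponding point by $T(u,v)=(u^+,v^+)$, and its values of $s$ and $w$ by $s^+$ and $w^+$. By (8),

$$\zeta:=t-\alpha=(1-\alpha)w^+>0. \tag{9}$$

*Invariance of $R$.* Clearly $u^+>0$ and $0<v^+<v$. It remains to bound $w^+$, and we may assume that $w^+>w$. By (5) and (9),

$$u^2t(\alpha-\zeta)=s^+-s\ge w^+\big(V(v^+)-V(v)\big)\ge-\frac{w^+(v-v^+)}q=-\frac{2u^2t\zeta}q .$$

Thus $\zeta\le q\alpha/(q-2)$. With (7) and $q>3$, this gives

$$w^+\le\frac{q\alpha}{(q-2)(1-\alpha)}\le\frac{3\theta}{5(q-2)}\le\frac{2\theta}q .$$

So $T$ maps $R$ into $R$. Moreover, (9) gives

$$t=w^++\alpha(1-w^+)\le\frac{5\theta}{2q}\le\min\Big\{\frac56,\frac5{q\lambda}\Big\}. \tag{10}$$

*The problem.* Let $x^0\in R$ be the point with $v_0=1/2$ and $w_0=\theta/q$. Put $x^{k+1}:=T(x^k)$, and write $x^k=(u_k,v_k)$. Take $\varphi$ from Lemma 4.1 with this $\theta$ and $Z=\{0,u_0,\dots,u_K\}$. For problem (4),

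$$g(u,v)=U(v)-\log(v-\varphi(u)).$$

At $x^0,\dots,x^K$, this function has the same value and gradient as $U(v)-\log(v-u^2)$. Also,

$$\frac{\partial_vg}{\partial_ug}=\frac{\tilde w-1}{\varphi'(u)},\qquad\tilde w:=\frac{v-\varphi(u)}{V(v)}.$$

At $x^k$, the derivative of $\varphi'(u)$ along $d$ is $-2\theta u$. By (6), the derivative of $\tilde w$ along $d$ is

$$\frac{2u^2}V\big(\alpha+wV'(1-\alpha)\big)=\theta(1-w).$$

Hence the ratio $\partial_vg/\partial_ug$ has zero derivative along $d$. Since $\psi'(0)<0$, Lemma 2.2 shows that the Newton direction is a positive multiple of $d$. For $k<K$, we also have $\nabla g(x^{k+1})^Td=\psi'(t)=0$. By Remark 2.1, the algorithm generates exactly $x^0,\dots,x^K$.

*The estimates.* Since $V(1/2)=1/(2q+2m-2)$, the initial slack satisfies $\theta/(4q^2)\le s_0\le1/(2q^2)$. Therefore $u_0^2>1/4$ and

$$g(x^0)=-(l+1)\log2-\log s_0\le\log(q^2/\theta)\le\log(q^2\lambda).$$

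For $0\le t\le5/6$, convexity of the exponential gives $1-t\ge6^{-6t/5}$. Using (10), we conclude that

$$g_0(x^k)\ge u_k^2>\tfrac14\,6^{-12k/(q\lambda)}\ge2^{-2-32k/(q\lambda)}.\qquad\square$$

In the second example, the iterates zigzag.

**Lemma 4.3** Let $m\ge2$, $l>1$, $\lambda\ge3$ and $K\ge1$. There are functions $\varphi_1,\varphi_2$ as in Lemma 4.1 such that the problem

$$g_0=f:=\varphi_1(u)+\varphi_2(v),\qquad g_i=1-f\quad(1\le i\le m) \tag{11}$$

has a starting point with $g(x^0)<0$ and $g_0(x^k)\ge2^{-1-32k/\lambda^2}$ for $0\le k\le K$.

**Proof.** Put

$$\theta_1:=\frac2{\lambda+1},\qquad\theta_2:=\frac{\lambda+1}2,\qquad\kappa:=\frac{\theta_2}{\theta_1}\ge4,\qquad r:=\frac{\kappa-1}{\kappa+1}.$$

Choose $u_0,v_0>0$ with $v_0^2=\kappa u_0^2$ and $u_0^2+v_0^2=1/2$. Let $x^k:=((-r)^ku_0,\ r^kv_0)$. For $j=1,2$, take $\varphi_j$ from Lemma 4.1 with curvature parameter $\theta_j$, where $Z$ consists of $0$ and the $j$th coordinates of $x^0,\dots,x^K$.

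At $x^k=(u,v)$, the vector $d:=-(\kappa u,v)$ satisfies $\nabla f^Td<0$ and $\nabla^2f\,d=-\theta_2\nabla f$. Since $g=q\log f-m\log(1-f)$ is an increasing function of $f$ with positive derivative, Lemma 2.2 applies to $d$. For $k<K$,

$$x^{k+1}=x^k+\frac2{\kappa+1}d,\qquad\nabla f(x^{k+1})^Td=2r(\kappa u^2-v^2)=0 .$$

By Remark 2.1, these points are the iterates. Thus $g(x^0)=-l\log2$ and $g_0(x^k)=r^{2k}/2$.

Finally, $1-r\le\min\{2/5,\,8/\lambda^2\}$, so $r\ge4^{-(1-r)}\ge2^{-16/\lambda^2}$. □

**Theorem 4.1** Let $m\ge2$, $l>1$, $\lambda\ge1$ and $K\ge1$. There is a problem $(P)$ in two variables that satisfies Assumption 2.1, and whose functions $g_0,-g_1,\dots,-g_m$ are $C^\infty$ and harmonically convex on $\mathcal R^2$ with constant $\lambda$, with the following property. From some starting point with $\Gamma\le2q$, the Iri-Imai algorithm with exact line search gives

$$g_0(x^k)>2^{-2-32k/(\lambda\max\{q,\lambda\})}\qquad(0\le k\le K).$$

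**Proof.** Problems (4) and (11) satisfy the stated assumptions, with $N=1$. If $\lambda\le q$, use Lemma 4.2, and note that $\Gamma\le3\log q\le2q$. If $\lambda>q$, use Lemma 4.3. □

**Corollary 4.1** Let $m\ge2$, $\lambda\ge1$ and $p\ge3$. Consider problems satisfying Assumptions 2.1 and 2.2, with starting points such that $\Gamma\le3q$. For $l\ge m+1$, the worst-case number of iterations needed to reach $g_0(x^k)<2^{-p}$ is

$$\Theta\big(\lambda(l+\lambda)p\big),$$

with absolute constants. For $l=m+1$, this is $\Theta(\lambda(m+\lambda)p)$, and no $l>1$ gives a smaller order. The same statements hold for the subclass of harmonically convex problems.

**Proof.** The upper bound is Theorem 3.1. For every $l>1$, Theorem 4.1 with $K$ large gives a problem that needs more than $(p-2)\lambda\max\{m+l,\lambda\}/32$ iterations. □

**Remark 4.1** The repeated constraints in (4) are only a convenience. Choose distinct numbers $z_2,\dots,z_m\in(0,u_0)$, and replace $g_i$ by $1-v+\varepsilon(z_i^2-2z_iu)$ for $i\ge2$. The new constraint lines are distinct tangents of $v=1-\varepsilon u^2$, so none is redundant for small $\varepsilon>0$.

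By Lemma 2.1 and the implicit function theorem, the first $K$ iterates depend continuously on $\varepsilon$. The strict inequalities of Lemma 4.2 therefore persist, and $\Gamma\le3q$ when $\lambda\le q$. The perturbed problem satisfies the rank condition in Assumption 2.5 of Ref. 13, and (11) satisfies the strict convexity condition there. So Corollary 4.1 also holds under exactly the assumptions of Ref. 13.

## 5 Local Convergence

For $\lambda=1$, problem (4) has $\varphi(u)=u^2$ and does not depend on $K$. It already shows that superlinear convergence can fail. Its solution is not a vertex, however, so we now turn to the direct analogue of a nondegenerate linear program.

Call a solution $x^*$ a *nondegenerate vertex* if exactly $n$ constraints are active there, say $g_1,\dots,g_n$, their gradients at $x^*$ are linearly independent, and

$$\nabla g_0(x^*)=\sum_{i=1}^ny_i\nabla g_i(x^*)\qquad\text{with all }y_i>0 .$$

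Let $J$ be the set of indices $1\le i\le n$ for which $g_i$ is not affine. For $x\in F^\circ$, put

$$\rho(x):=g_0(x)+\sum_{i\in J}\frac{g_0(x)^2}{g_i(x)} .$$

**Theorem 5.1** Let Assumptions 2.1 and 2.2 hold, let $l>1$, and let $x^*$ be a nondegenerate vertex. There are constants $C,\bar\rho>0$, depending on the problem and on $l$, such that $\rho(x^k)\le\bar\rho$ implies either $x^{k+1}=x^*$ or

$$g_0(x^{k+1})\le C\rho(x^k)g_0(x^k),\qquad\rho(x^{k+1})\le C\rho(x^k)^2 .$$

In particular, if $\rho(x^0)\le\min\{\bar\rho,1/(2C)\}$, then $g_0(x^{k+1})\le2^{-2^k}g_0(x^k)$ at every iteration.

**Proof.** Write $x=x^k$, $f=g_0(x)$ and $\rho=\rho(x)$. All $\mathcal O$-terms are uniform for small $\rho$.

For every feasible $z$, convexity and concavity give

$$g_0(z)\ge\sum_{i=1}^ny_i\nabla g_i(x^*)^T(z-x^*),\qquad\nabla g_i(x^*)^T(z-x^*)\ge g_i(z)\ge0\quad(1\le i\le n).$$

By linear independence, $x^*$ is the only solution, $\|x-x^*\|=\mathcal O(f)$, and $g_i(x)=\mathcal O(f)$ for $i\le n$.

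For a vector $e$, put $\|e\|_x:=\|a(e)\|$. Linear independence near $x^*$ gives $\|e\|=\mathcal O(f\|e\|_x)$. Consequently,

$$a_0(e)=\mathcal O(\|e\|_x),\qquad a_i(e)=\mathcal O(\rho\|e\|_x)\quad(i>n).$$

*The direction.* Let $d:=x^*-x$ and $D:=q-n>1$. Taylor's formula gives

$$a_i(d)=-1+\mathcal O(\rho)\quad(0\le i\le n),\qquad a_i(d)=\mathcal O(\rho)\quad(i>n).$$

Hence $\beta(d)=-D+\mathcal O(\rho)$. The bilinear form associated with $c$ satisfies

$$c(e,d)=\mathcal O\Big(\|e\|\,\|d\|\Big(\frac1f+\sum_{i\in J}\frac1{g_i(x)}\Big)\Big)=\mathcal O(\rho\|e\|_x).$$

Polarizing (1), we obtain for every $e$

$$\begin{aligned}e^THd&=c(e,d)+a(e)^Ta(d)-qa_0(e)a_0(d)+\beta(e)\beta(d)\\&=-(D-1)\beta(e)+\mathcal O(\rho\|e\|_x).\end{aligned}$$

Also, $e^TH\xi=-\beta(e)$. Put $\hat d:=(D-1)\xi$ and take $e=\hat d-d$. Then $e^THe=\mathcal O(\rho\|e\|_x)$, so (2) gives $\|e\|_x=\mathcal O(\rho)$. It follows that $\|\hat d\|=\mathcal O(f)$ and that $a_i(\hat d)=a_i(d)+\mathcal O(\rho)$ for all $i$.

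*The line search.* Let $r_i(\tau):=g_i(x+\tau\hat d)/g_i(x)$. Uniformly for $0\le\tau\le2$,

$$r_i'(\tau)=-1+\mathcal O(\rho)\quad(0\le i\le n),\qquad r_i'(\tau)=\mathcal O(\rho)\quad(i>n). \tag{12}$$

So the ray leaves $F$ before $\tau=2$. Suppose that it misses $x^*$. At the step $\tau$ chosen by the line search,

$$q\,\frac{r_0'}{r_0}=\sum_{i=1}^m\frac{r_i'}{r_i}.$$

At this step, $0<r_i\le1$ for $0\le i\le n$, and $r_i=1+\mathcal O(\rho)$ for $i>n$. The terms with $i>n$ can thus be absorbed into the left side, which leaves

$$\frac{q(1+\mathcal O(\rho))}{r_0}=\sum_{i=1}^n\frac{1+\mathcal O(\rho)}{r_i}. \tag{13}$$

We draw two conclusions from (13). First, $r_i\ge r_0/(2q)$ for $1\le i\le n$. Second, some $i$ with $1\le i\le n$ has $r_i\le(n/q)(1+\mathcal O(\rho))r_0$. Since (12) gives $r_i=r_0+\mathcal O(\rho)$, and $n<q$, the second conclusion implies $r_0=\mathcal O(\rho)$. Therefore

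$$g_0(x^{k+1})=r_0f=\mathcal O(\rho f),\qquad\rho(x^{k+1})\le2qr_0\rho=\mathcal O(\rho^2).$$

The last assertion of the theorem follows from $C\rho(x^{k+1})\le(C\rho(x^k))^2$. □

If the active constraints are affine, then $\rho=g_0$. In that case Theorem 5.1 gives Q-quadratic convergence of the objective values from every interior point near $x^*$, as in Ref. 8. One curved constraint is enough to destroy this conclusion.

**Theorem 5.2** Consider the problem

$$\min\ u\quad\text{s.t.}\quad v-u^2\ge0,\quad u-v\ge0,\quad1-2u\ge0,$$

with the standard choice $l=m+1=4$. It satisfies Assumptions 2.1 and 2.2 with $\lambda=1$, and its solution $(0,0)$ is a nondegenerate vertex. There is $\eta>0$ such that, from every starting point with $0<u<\eta$ and $|v/u^2-4/3|<\eta$, the algorithm never stops and

$$\lim_{k\to\infty}\frac{g_0(x^{k+1})}{g_0(x^k)}=\frac12 .$$

**Proof.** The assumptions are immediate. At the origin, $\nabla g_1=(0,1)$, $\nabla g_2=(1,-1)$ and $\nabla g_0=\nabla g_1+\nabla g_2$.

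Write the current iterate as $(\varepsilon,\varepsilon^2(1+\sigma))$, and substitute $u=\varepsilon X$, $v=\varepsilon^2Y$. The algorithm is invariant under linear changes of variables and under positive scaling of $G$. So one iteration amounts to a step from $(1,1+\sigma)$ for the function

$$G_\varepsilon(X,Y):=\frac{X^7}{(Y-X^2)(X-\varepsilon Y)(1-2\varepsilon X)} .$$

This family extends smoothly to $\varepsilon=0$, where $G_0=X^6/(Y-X^2)$. Inequality (2), computed for one constraint and exponent $6$, shows that $\nabla^2G_0$ is positive definite when $X>0$ and $Y>X^2$.

For $\log G_0$, the ratio of the partial derivatives is $-6(Y-X^2)/X-2X$. At $(1,1+\sigma)$, it has zero derivative along the descent direction $(-1,-b)$, where $b:=\sigma+5/3$. By the argument of Lemma 2.2, the Newton line is $Y=bX-2/3$. On this line, $G_0$ is stationary when

$$4X^2-5bX+4=0 .$$

At such a point, the new value of $\sigma$ is

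$$\sigma^+=\frac{Y-X^2}{X^2}=\frac b{6X}-\frac13 .$$

For $\sigma=1/3$, we have $b=2$, and the line search gives $X=1/2$ and $\sigma^+=1/3$. Implicit differentiation at this point yields

$$\frac{dX}{d\sigma}=-\frac5{12},\qquad\frac{d\sigma^+}{d\sigma}=\frac89 .$$

By the implicit function theorem and Remark 2.1, the iteration is given for small $\varepsilon>0$ by a map

$$(\sigma,\varepsilon)\mapsto\big(\sigma^+(\sigma,\varepsilon),\ \varepsilon X(\sigma,\varepsilon)\big)$$

that is smooth in a neighborhood of its fixed point $(1/3,0)$. The Jacobian at the fixed point is triangular, with eigenvalues $8/9$ and $1/2$. Hence all orbits that start close enough converge to it. Along these orbits $\varepsilon$ stays positive, and $g_0(x^{k+1})/g_0(x^k)=X\to1/2$. □

**Remark 5.1** The starting points in Theorem 5.2 form an open set whose closure contains the solution, and $\rho(x^k)\to3$ along their orbits. So the smallness of $\rho$ in Theorem 5.1 cannot be replaced by closeness to $x^*$, even if $\rho$ is known to be bounded.

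## 6 Conclusions

For $m\ge2$, the standard exponent and a starting point with $\Gamma=\mathcal O(m)$, the Iri-Imai algorithm with exact line search needs $\Theta(\lambda(m+\lambda)p)$ iterations in the worst case on harmonically convex programs. The two terms have different causes. The term $m\lambda$ comes from iterates trapped in a thin layer along a curved boundary. The term $\lambda^2$ comes from a Hessian that underestimates the curvature in one direction and overestimates it in another.

A curved boundary also governs the local behavior. At a nondegenerate vertex, convergence is R-quadratic once $\rho$ is small, but iterates that stay close to a curved constraint may converge only linearly.

Our lower bound relies on the exact line search. We do not know whether another step-size rule along the same Newton direction can remove the term $m\lambda$.
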